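# The Limits of Nonlinear Lagrange Duality for Concave Constraints and a Sharp Penalty Bound on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Yang obtained a zero duality gap for one concave constraint $\psi\le0$ when $\{\psi\ge0\}$ is the sum of a compact convex set and a closed convex cone. We study how far this extends if the gap is to vanish for all uniformly continuous objectives that are bounded below. On $\mathbb R^n$ it suffices that the excluded set $\{\psi>0\}$ lie within bounded distance of its recession cone. The conclusion holds for all concave descriptions of this set and all linear side constraints exactly when this condition holds with a polyhedral cone. On $\mathbb Z^n$, for each Lipschitz concave $\psi$ excluding some but not all lattice points, it holds exactly when the condition holds with a rational polyhedral cone. In that case, a penalty parameter that is exact for all 1-Lipschitz objectives bounded below is at least $cN^{1/n}/(\ell\sqrt n)$. Here $\ell$ is the Lipschitz constant of $\psi$, and $N$ counts the vertices of the convex hull of the excluded lattice points. The bound is sharp, up to the absolute constant $c$, in every dimension $n\ge2$.

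**Key words:** Concave constraint, exact penalty, integer hull, nonlinear Lagrangian function, zero duality gap

## 1. Introduction

Nonlinear Lagrangian functions are designed to close the duality gaps of nonconvex programs. General criteria for a zero gap or an exact penalty involve the perturbation function [17, 8] or regularity at infinity [13], and they can be hard to check on unbounded sets. Wang, Yang and Yang [20] proved a duality theorem over an arbitrary metric space. Its main hypothesis, $(H_5)$, is the upper semicontinuity of the level sets of the constraint function $\psi$. Their Corollary 3.2 replaces it by a geometric condition: $\psi$ is concave and $\{\psi\ge0\}=U\oplus V$, with $U$ compact and convex and $V$ a closed convex cone. Error bounds for concave systems over polyhedra were later studied in [14]. For integer variables, exact duality has been proved under rational linear constraints (see, e.g., [9, 4]).

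This paper finds the limits of that corollary. We first weaken its hypothesis and give versions for several constraints and for mixed-integer variables. The latter two versions require polyhedral and rational polyhedral recession cones, respectively. We then show that these requirements are necessary. With continuous variables, necessity refers to all concave descriptions of a given set. With pure integer variables, it holds for every single Lipschitz concave function that excludes some but not all lattice points. Throughout, necessity concerns a zero gap for the whole class of objectives, since a particular objective may have no gap for other reasons.

The lattice results rest on the following fact, which appears to be new. *If the convex hull of a nonempty set $S\subset\mathbb Z^n$ is at distance at least $\delta>0$ from all other lattice points, then it is a rational polyhedron with at most $(c_0\sqrt n/\delta)^n$ vertices, where $c_0$ is an absolute constant.* Polyhedrality gives a dichotomy: a nonconstant Lipschitz concave constraint on $\mathbb Z^n$ admits a duality gap either for every nontrivial right-hand side or for none. The vertex count gives a lower bound for exact penalty parameters, which we match by a construction.

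The closest earlier result is that of Dey and Morán [7]. They characterize the closed convex sets with an interior lattice point whose integer hulls are polyhedra. The equivalence of (ii) and (iii) in Theorem 3.3 is essentially theirs; what we add is that a zero duality gap forces these conditions. Related rigidity theorems for norms are due to Thurston [19] and to Iosevich and Łaba [12]. The classical vertex bounds for lattice polytopes depend on volume [1] or on the size of an inequality description [6], whereas ours depends only on $n$ and $\delta$. Its proof borrows from [2] the idea of counting by volume in the polar space. Our use of Dirichlet approximation follows the theory of lattice-free sets [3].

## 2. Dual Programs and the Level Set Hypothesis

Let $n\ge2$, let $X\subset\mathbb R^n$ be closed, and let $\psi:\mathbb R^n\to\mathbb R$ be continuous. Consider

$$\text{(P)}\qquad M_P=\inf\{f_0(x)\mid x\in X_0\},\qquad X_0=\{x\in X\mid\psi(x)\le0\}\ne\emptyset .$$

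We call $f_0$ *admissible* if it is uniformly continuous on $X$ and $f_0\ge1$. Write $\psi^+=\max\{\psi,0\}$ and put

$$L(x,d)=f_0(x)+d\,\psi^+(x),\qquad q(d)=\inf_{x\in X}L(x,d),\qquad M_D=\sup_{d\ge0}q(d).$$

Then $M_D\le M_P$. A parameter $d$ is *exact* if $q(d)=M_P$. Adding a constant to $f_0$ changes neither the gap nor exactness, so the bound $1$ is only a normalization.

We use $(H_5)$ in the metric form in which it is checked in [20, Proposition 3.1]:

$$(H_5)\qquad \sup\{\operatorname{dist}(x,X_0)\mid x\in X,\ \psi(x)<\delta\}\to0\quad\text{as }\delta\downarrow0 .$$

PROPOSITION 2.1. *$(H_5)$ holds if and only if $M_P=M_D$ for every admissible $f_0$.*

*Proof.* Assume $(H_5)$ and let $\epsilon>0$. There is $\delta>0$ such that $f_0\ge M_P-\epsilon$ on $X\cap\{\psi<\delta\}$. Hence $q(M_P/\delta)\ge M_P-\epsilon$.

If $(H_5)$ fails, there are $\rho>0$ and $x_k\in X$ with $\psi(x_k)\to0$ and $\operatorname{dist}(x_k,X_0)\ge\rho$. Take $f_0=2-\min\{1,\operatorname{dist}(\cdot,X_0)/\rho\}$. Then $M_P=2$, while $L(x_k,d)\to1$ for every $d$. □

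REMARK. The first half is a case of [20, Theorem 3.1], which also covers the generalized Lagrangians of that paper, with neighborhoods of $X_0$ understood as metric neighborhoods. The second half applies unchanged to $\max\{f_0,d\psi\}$ and to $(f_0^a+(d\psi^+)^a)^{1/a}$, $a>0$.

If $X=\mathbb Z^n$, every function on $X$ is uniformly continuous, and $(H_5)$ says that

$$\eta(\psi):=\inf\{\psi(x)\mid x\in\mathbb Z^n,\ \psi(x)>0\}>0. \tag{1}$$

Here $\inf\emptyset=+\infty$. Under (1), every $d\ge M_P/\eta(\psi)$ is exact.

Norms are Euclidean, $\oplus$ denotes the sum of sets, and concave functions are finite on $\mathbb R^n$. We need three standard facts.

**(F1)** For concave $g$, the set $V(g)=\{v\mid g(x+tv)\ge g(x)\ \forall x,\ \forall t\ge0\}$ is the recession cone of every nonempty set $\{g\ge t\}$ or $\{g>t\}$. It contains the direction of every half-line on which $g$ is bounded below [16, §8].

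**(F2)** For each matrix $A$ there is $K$ with $\operatorname{dist}(x,\{y\mid Ay\le0\})\le K|(Ax)^+|$ for all $x$ [11]. Hence a set within bounded distance of each of finitely many polyhedral cones is within bounded distance of their intersection.

**(F3)** (Dirichlet) For each $\delta>0$ there is an integer $J$ such that every $y\in\mathbb R^n$ admits $j\in\{1,\dots,J\}$ and $v\in\mathbb Z^n$ with $|v-jy|<\delta$.

## 3. Zero Duality Gap

DEFINITION 3.1. A concave function $g$ has *property (C)* if $\{g>0\}$ lies within bounded distance of $V(g)$. It has *property (PC)* if, in addition, $V(g)$ is polyhedral, and *property (RC)* if, in addition, $V(g)$ is rational polyhedral.

Convex sets within bounded distance of their recession cones are known as hyperbolic sets [10]. By (F1), the hypothesis of [20, Corollary 3.2] implies (C). An affine function has (PC), and it has (RC) if its gradient is rational.

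These properties do not depend on the level. Suppose $g(x_0)>0$ and $t<0$. Concavity gives

$$\{g>t\}\subset x_0+\lambda(\{g>0\}-x_0),\qquad\lambda=1-t/g(x_0). \tag{2}$$

So if $g$ is positive somewhere, each property passes from $g$ to $g-t$ for all real $t$.

THEOREM 3.1. *Let $X=\mathbb Z^r\times\mathbb R^{n-r}$ and $\psi=\max_{1\le i\le m}f_i$, with all $f_i$ concave and $X_0\neq\emptyset$. Assume one of the following:*

*(a) $r=0$, $m=1$, and $f_1$ has (C);*

*(b) $r=0$, and every $f_i$ has (PC);*

*(c) every $f_i$ has (RC).*

*Then there are $K,\delta>0$ such that $\operatorname{dist}(x,X_0)\le K\psi^+(x)$ for all $x\in X$ with $\psi(x)\le\delta$. In particular $(H_5)$ holds, and every admissible Lipschitz objective has an exact parameter.*

*Proof.* Otherwise there are $x_k\in X$ with $0<\psi(x_k)\le1/k$ and $\operatorname{dist}(x_k,X_0)>k\psi(x_k)$. Let $Y=\{0\}\times\mathbb R^{n-r}$. As in Ekeland's principle, let $y_k$ minimize $\psi^+(y)+|y-x_k|/k$ over $x_k+Y$. Then $|y_k-x_k|\le k\psi(x_k)$, so $y_k\notin X_0$. Thus $t_k=\psi(y_k)$ is positive and tends to $0$, and with $\epsilon_k=1/k$ we have

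$$\psi^+(y)\ge t_k-\epsilon_k|y-y_k|,\qquad y\in y_k+Y. \tag{3}$$

We pass to subsequences freely, keeping $\epsilon_k\to0$. We may assume that $I=\{i\mid f_i(y_k)=t_k\}$ is constant. Put $V=\bigcap_{i\in I}V(f_i)$. The $y_k$ lie within bounded distance of $V$, by (C) in case (a) and by (F2) otherwise.

We claim that there are $R$ and points $z_k\in y_k+Y$ with

$$|z_k-y_k|\le R,\qquad f_i(z_k)\ge t_1\quad(i\in I). \tag{4}$$

In cases (a) and (b), write $y_k=b_k+v_k$ with $b_k$ bounded and $v_k\in V$, and take $z_k=y_1+v_k$.

In case (c), let finitely many integer vectors $w_j$ generate $V$. Rounding coefficients down gives $y_k=b_k+\sum_jn_{kj}w_j$, where the $n_{kj}$ are nonnegative integers and the $b_k\in X$ are bounded. Along a subsequence, the first $r$ coordinates of $b_k$ are constant and each $n_{kj}$ is nondecreasing in $k$. Then

$$z_k=y_k+b_1-b_k=y_1+\sum_j(n_{kj}-n_{1j})w_j$$

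satisfies (4).

Now let $y=y_k+s(y_k-z_k)$ with $s>0$. Concavity gives $f_i(y)\le t_k-s(t_1-t_k)$ for $i\in I$. For small $s$, the right side is positive and exceeds $f_i(y)$ for all $i\notin I$. Hence (3) yields $t_1-t_k\le\epsilon_kR$, which is false for large $k$.

Finally, if $f_0$ has Lipschitz constant $\ell_0$, then every $d\ge\max\{\ell_0K,M_P/\delta\}$ is exact. □

The next theorem shows that case (b) uses the largest possible class of excluded sets.

THEOREM 3.2. *For a nonempty open convex set $\Omega\subsetneq\mathbb R^n$, the following are equivalent:*

*(i) the recession cone of $\Omega$ is polyhedral, and $\Omega$ lies within bounded distance of it;*

*(ii) $(H_5)$ holds for every concave $\psi$ with $\{\psi>0\}=\Omega$ and every polyhedron $X\not\subset\Omega$.*

*Proof.* If (i) holds, apply Theorem 3.1(b) to $\psi$ together with the inequalities defining $X$.

Assume (ii), and translate so that $0\in\Omega$. Let $\gamma$ be the gauge of $\Omega$ and take $\psi=1-\gamma$. Let $\Gamma$ be the cone of linear functionals bounded above on $\Omega$. Its polar is the recession cone of $\Omega$ [16, Corollary 14.2.1]. For a two-dimensional subspace $X$, let $\Gamma_X\subset X$ be the corresponding cone for $\Omega\cap X$. By the Hahn–Banach theorem, $\Gamma_X$ is the orthogonal projection $\pi_X\Gamma$.

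*Step 1: each $\Gamma_X$ is closed.* Suppose a unit vector $u$ lies in $\overline{\Gamma_X}\setminus\Gamma_X$. Then $X\not\subset\Omega$, and $u$ is a boundary point of $\overline{\Gamma_X}$. So $\Omega\cap X$ has a unit recession direction $v\perp u$, and it has no recession direction $w$ with $u\cdot w>0$.

Use coordinates $(a,b)$ for $au+bv$. Since $a$ is unbounded above on $\Omega\cap X$,

$$\Omega\cap X=\{(a,b)\mid a>a_0,\ b>\varphi(a)\},$$

where $-\infty\le a_0<0$ and $\varphi$ is convex. The function $\varphi$ is finite and its right derivative $\varphi'$ tends to $+\infty$, because otherwise some recession direction would have a positive first coordinate.

Let $x_s=(s-1,\varphi(s))$. For large $s$, the square of side $1$ centered at $x_s$ lies in $\Omega$, so $\operatorname{dist}(x_s,X_0)\ge1/2$. On $\Omega\cap X$ we have

$$\varphi'(s)a-b<h_s:=s\varphi'(s)-\varphi(s).$$

Hence $h_s>0$ and $\gamma(x_s)\ge1-\varphi'(s)/h_s$. Also $h_s\ge a\varphi'(s)-\varphi(a)$ for every fixed $a>0$, so $h_s/\varphi'(s)\to\infty$. Thus $\psi(x_s)\to0$, contradicting (ii).

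*Step 2: $\Gamma$ is polyhedral.* By Step 1, $\pi_X\overline\Gamma=\pi_X\Gamma$ is closed for every two-dimensional subspace $X$. Mirkil's theorem [15] states that a closed convex cone whose two-dimensional projections are all closed is polyhedral. So $\overline\Gamma$ is polyhedral.

Suppose $u\in\overline\Gamma\setminus\Gamma$. Let $G=\overline\Gamma\cap x^\perp$ be the face containing $u$ in its relative interior. The convex cone $\Gamma\cap G$ is not dense in $G$, since otherwise it would contain $u$. So there are $y$ and $u'\in G$ such that $u'\cdot y>0$, while $w\cdot y\le0$ for all $w\in\Gamma\cap G$. Choose $X$ containing $x$ and $y$. Since $\pi_X\overline\Gamma=\pi_X\Gamma$, some $w\in\Gamma$ has $w\cdot x=0$ and $w\cdot y>0$, a contradiction.

Thus $\Gamma$ has finitely many generators $a_j$. Each is bounded above on $\Omega$, and the recession cone is $\{x\mid a_j\cdot x\le0\ \forall j\}$. Now (F2) gives (i). □

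On the lattice, a converse holds for each individual Lipschitz function. It comes from the following proposition.

PROPOSITION 3.1. *Let $\emptyset\ne S\subset\mathbb Z^n$ and $\delta>0$. Suppose that every lattice point at distance less than $\delta$ from $\operatorname{conv}S$ belongs to $S$. Then*

$$S=U\oplus(V\cap\mathbb Z^n) \tag{5}$$

*for a finite set $U\subset\mathbb Z^n$ and a rational polyhedral cone $V$. In particular, $\operatorname{conv}S=\operatorname{conv}U\oplus V$ is a rational polyhedron.*

*Proof.* Assume $\delta\le1$ and take $J$ from (F3). Put

$$F=\{v\in\mathbb Z^n\mid|v|\le J+1\},\qquad F_p=\{v\in F\mid p+v\in S\}\quad(p\in S).$$

We first show that

$$S\subset p+\operatorname{cone}F_p\qquad(p\in S). \tag{6}$$

Let $x\in S$ and use induction on the integer $|x-p|^2$. If $|x-p|\le J$, then $x-p\in F_p$. Otherwise apply (F3) to $y=(x-p)/|x-p|$, obtaining $j$ and $v$. Both $p+jy$ and $x-jy$ lie on the segment $[p,x]$. By hypothesis, $p+v\in S$ and $x-v\in S$. Thus $v\in F_p$, and

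$$|x-v-p|<|x-p|-j+\delta\le|x-p|.$$

By induction $x-v-p\in\operatorname{cone}F_p$, and (6) follows.

Only finitely many cones occur in (6), and all are rational. Choose a finite set $A\subset\mathbb Z^n$ such that each of them is an intersection of half-spaces $\{a\cdot x\le0\}$ with $a\in A$. Let

$$P=\Big\{x\ \Big|\ a\cdot x\le\sup_{y\in S}a\cdot y\ \ \forall a\in A\Big\}.$$

Each supremum is an integer or $+\infty$, so $P$ is a rational polyhedron containing $S$. If $a$ is nonpositive on $F_p$, its supremum equals $a\cdot p$ by (6). Hence $P\subset p+\operatorname{cone}F_p$ for every $p\in S$.

Let $u$ be any linear functional bounded above on $S$. Take $\theta>0$ smaller than every positive value of $u$ on $F$. Choose $p\in S$ with $u\cdot p>\sup_Su-\theta$. Then $u$ is nonpositive on $F_p$, so $\sup_Pu\le u\cdot p$. By separation, $P\subset\overline{\operatorname{conv}}\,S$. The hypothesis now gives $S=P\cap\mathbb Z^n$.

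Finally, write $P$ as the sum of a polytope and a cone $V$ with finitely many integer generators. Rounding their coefficients down expresses each point of $S$ as a point of $V\cap\mathbb Z^n$ plus a point of a fixed bounded subset $U$ of $S$. This proves (5). □

THEOREM 3.3. *Let $X=\mathbb Z^n$, and let $\psi$ be concave and Lipschitz on $\mathbb R^n$. Assume that $X_0$ and $S=\mathbb Z^n\setminus X_0$ are nonempty. The following are equivalent:*

*(i) $M_P=M_D$ for every admissible objective;*

*(ii) $S$ has the form (5);*

*(iii) $\psi$ has property (RC);*

*(iv) every admissible objective has an exact parameter.*

*Proof.* (i) ⇒ (ii). By Proposition 2.1 and (1), $\eta=\eta(\psi)>0$. Concavity gives $\psi\ge\eta$ on $\operatorname{conv}S$. If $\ell$ is the Lipschitz constant of $\psi$, Proposition 3.1 applies with $\delta=\eta/\ell$.

(ii) ⇒ (iii). Since $\psi>0$ on $\operatorname{conv}U\oplus V$, (F1) gives $V\subset V(\psi)$. After a lattice translation, $0\in S$. Choose $R$ with $\operatorname{dist}(\cdot,V)\le R$ on $S$. Choose $\rho>0$ with $\psi>0$ on the ball of radius $2\rho$ about $0$, and take $J$ from (F3) for $\rho$.

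Let $\psi(x)>0$. There are $1\le j\le J$ and a lattice point $v=jx/(2J)+e$ with $|e|<\rho$. This point is the midpoint of $jx/J$ and $2e$, so it belongs to $S$. Therefore

$$\operatorname{dist}(x,V)=\frac{2J}{j}\operatorname{dist}(v-e,V)\le2J(R+\rho).$$

Thus $\{\psi>0\}$ lies within bounded distance of $V$. It contains the cone $V(\psi)$, so $V(\psi)=V$.

(iii) ⇒ (iv). Theorem 3.1(c) with $r=n$ gives $(H_5)$, and hence (1). The implication (iv) ⇒ (i) is immediate. □

COROLLARY 3.1. *Let $g$ be nonconstant, concave and Lipschitz on $\mathbb R^n$, and let $\sigma=\sup g(\mathbb Z^n)\le+\infty$. Exactly one of the following holds.*

*(a) The set $g(\mathbb Z^n)$ is dense in $(-\infty,\sigma)$. For every $t<\sigma$, the constraint $g\le t$ on $\mathbb Z^n$ has a positive duality gap for some admissible objective.*

*(b) Every nonempty subset of $g(\mathbb Z^n)$ that is bounded below has a least element. For every $t$, every admissible objective has an exact parameter under the constraint $g\le t$ on $\mathbb Z^n$.*

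*Proof.* Since $g$ lies below a nonconstant affine function, all these constraints are feasible. If the values are dense, then $\eta(g-t)=0$ for all $t<\sigma$, which gives (a).

Otherwise $\eta(g-t)>0$ for some $t<\sigma$. By Theorem 3.3 and (2), $g-t'$ has (RC) for every $t'$. By Theorem 3.1, $\eta(g-t')>0$ for every $t'$. So no sequence of values decreases strictly to a finite limit, which gives (b). □

Corollary 3.4 of [20] treats quasiconvex constraints with a bounded feasible set. On the lattice, only a very special kind of unbounded feasible set can be allowed.

COROLLARY 3.2. *Let $X=\mathbb Z^n$, and let $\psi$ be quasiconvex and uniformly continuous on $\mathbb R^n$, with $X_0\neq\emptyset$. If $M_P=M_D$ for every admissible objective, then $X_0$ has the form (5).*

*Proof.* We have $\psi\le0$ on $\operatorname{conv}X_0$, so $\psi<\eta(\psi)$ on a metric neighborhood of that set. Apply Proposition 3.1 to $S=X_0$. □

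## 4. Lower Bounds for Penalty Function Methods

In this section $X=\mathbb Z^n$, and both $X_0$ and its complement in $X$ are nonempty. Put

$$d^*(\psi)=\sup_{z\in\mathbb Z^n\setminus X_0}\frac{\operatorname{dist}(z,X_0)}{\psi(z)}\ \ge\ \frac1{\eta(\psi)}. \tag{7}$$

A parameter $d$ is exact for all admissible 1-Lipschitz objectives if and only if $d\ge d^*(\psi)$. Sufficiency follows from $f_0(z)\ge M_P-\operatorname{dist}(z,X_0)$. For necessity, the convex objective $f_0(x)=1+|x-z|$ has $M_P=1+\operatorname{dist}(z,X_0)$ and $q(d)\le1+d\psi(z)$.

To bound $d^*$ we make Proposition 3.1 quantitative. Let $\omega$ be the volume of the unit ball, so that $\omega\ge(2/\sqrt n)^n$. We use three classical facts about convex bodies in $\mathbb R^n$.

**(V1)** Every body $K$ contains a translate of an origin-symmetric body $E$ with $\operatorname{vol}E\ge2^{-n}\operatorname{vol}K$. Indeed, $2^{-n}\operatorname{vol}K$ is the mean of $\operatorname{vol}(K\cap(2u-K))$ over $u\in K$.

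**(V2)** $\operatorname{vol}(K-K)\le4^n\operatorname{vol}K$ (Rogers–Shephard; see [18]).

**(V3)** There is an absolute $\kappa>0$ such that every origin-symmetric body $E$ and its polar $E^\circ$ satisfy $\kappa^n\omega^2\le\operatorname{vol}E\operatorname{vol}E^\circ\le\omega^2$ (Bourgain–Milman [5] and Blaschke–Santaló; see [18]).

LEMMA 4.1. *Let $P$ be a polyhedron with $N$ vertices, all in $\mathbb Z^n$. Suppose that every lattice point outside $P$ is at distance at least $\delta>0$ from $P$. Then $N\le(c_0\sqrt n/\delta)^n$, where $c_0=1280/\kappa^2$.*

*Proof.* Let $h(u)=\sup_{x\in P}u\cdot x$. For each vertex $p$, put

$$\varphi_p(u)=h(u)-u\cdot p+\delta|u|,\qquad K_p=\{\varphi_p\le1\},\qquad D_p=K_p-K_p .$$

The function $\varphi_p$ is closed, convex and positively homogeneous. It is at least $\delta|u|$, with equality on the normal cone at $p$, which has interior points. So $K_p$ is a convex body that contains $0$ and lies in the ball of radius $1/\delta$.

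Choose $u_p+E_p\subset K_p$ as in (V1). Then $E_p\subset D_p$, and (V2) gives $\operatorname{vol}D_p\le8^n\operatorname{vol}E_p$. We show that the sets $u_p+\frac12E_p$ are large and overlap little.

*Size.* Let $0\ne z\in\mathbb Z^n$. Since $p$ is a vertex, one of $p\pm z$ lies outside $P$; say $p+z$ does. There is a unit vector $w$ with $w\cdot(p+z)\ge h(w)+\delta$, that is, $w\cdot z\ge\varphi_p(w)$. The point $u=w/\varphi_p(w)$ lies in $K_p\subset D_p$ and has $u\cdot z\ge1$. Since $D_p$ is symmetric, this proves

$$\mathbb Z^n\cap\operatorname{int}D_p^\circ=\{0\}. \tag{8}$$

Minkowski's theorem gives $\operatorname{vol}D_p^\circ\le2^n$. By (V3),

$$\operatorname{vol}E_p\ge8^{-n}\operatorname{vol}D_p\ge(\kappa/16)^n\omega^2. \tag{9}$$

*Overlap.* Fix $u\in u_p+\frac12E_p$, and let $p'$ be a vertex with $u\in K_{p'}$. Then

$$(p-p')\cdot u=\varphi_{p'}(u)-\varphi_p(u)\le1.$$

For $e\in\frac12E_p$ we have $u-e\in K_p$, and so

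$$0\le\varphi_{p'}(u-e)=\varphi_p(u-e)+(p-p')\cdot(u-e)\le2-(p-p')\cdot e .$$

Thus $p'\in p+4E_p^\circ$. As $p'$ ranges over these vertices, the sets $p'+\frac12\operatorname{int}D_p^\circ$ are disjoint by (8), and they lie in $p+5E_p^\circ$. By (V3), their number is at most

$$10^n\frac{\operatorname{vol}E_p^\circ}{\operatorname{vol}D_p^\circ}\le\Big(\frac{10}{\kappa}\Big)^n\frac{\operatorname{vol}D_p}{\operatorname{vol}E_p}\le\Big(\frac{80}{\kappa}\Big)^n .$$

Hence no point belongs to more than $(80/\kappa)^n$ of the sets $u_p+\frac12E_p$. All of them lie in the ball of radius $1/\delta$. With (9), this gives

$$N(\kappa/32)^n\omega^2\le(80/\kappa)^n\omega\,\delta^{-n}.$$

The lemma follows from $\omega\ge(2/\sqrt n)^n$. □

THEOREM 4.1. *Let $\psi$ be $\ell$-Lipschitz on $\mathbb R^n$. Assume either that $\psi$ is concave and $S=\mathbb Z^n\setminus X_0$, or that $\psi$ is quasiconvex and $S=X_0$. If $M_P=M_D$ for every admissible objective, then $\operatorname{conv}S$ is a polyhedron, and its number $N$ of vertices satisfies*

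$$d^*(\psi)\ \ge\ \frac1{\eta(\psi)}\ \ge\ \frac{N^{1/n}}{c_0\,\ell\sqrt n}.$$

*Proof.* As in Theorem 3.3 and Corollary 3.2, every lattice point outside $S$ is at distance at least $\eta(\psi)/\ell>0$ from $\operatorname{conv}S$. Apply Proposition 3.1, Lemma 4.1 and (7). □

Algorithm (A) of [20] stops when an approximate minimizer of $L(\cdot,d)$ is feasible. The same bound applies to every method with this stopping rule.

COROLLARY 4.1. *Under the assumptions of Theorem 4.1, there is an objective $f_0(x)=1+|x-z|$ with the following property. If a feasible point satisfies $L(x,d)\le q(d)+\frac12$, then $d\ge N^{1/n}/(4c_0\ell\sqrt n)$.*

*Proof.* Take $z\in\mathbb Z^n$ with $0<\psi(z)\le2\eta(\psi)$. Feasible points have $L(x,d)\ge2$, while $q(d)\le1+2d\,\eta(\psi)$. □

The dependence on both $N$ and $n$ in Theorem 4.1 is optimal.

THEOREM 4.2. *There is an absolute constant $c_1$ such that, for every $n\ge2$, there are concave piecewise affine functions $\psi$, with $S=\mathbb Z^n\setminus X_0$ finite and $N$ arbitrarily large, whose Lipschitz constants $\ell$ satisfy*

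$$d^*(\psi)\le\frac{c_1N^{1/n}}{\ell\sqrt n}.$$

*Proof.* Fix an integer $H\ge1$ and let $k\in\{2,3\}$. There are at least $(cH)^k$ primitive vectors $a\in\mathbb Z^k$ with $|a|\le H$, where $c>0$ is absolute. The inequalities $a\cdot x\le|a|$ define a polytope. Each defines a facet, because $a/|a|$ satisfies all the others strictly. A small generic change of the right sides to rational numbers makes the polytope simple and keeps all its facets. A simple polytope has at least as many vertices as facets.

Write $n$ as a sum of twos and threes, and let $Q$ be the product of the corresponding polytopes. It is simple and rational and has at least $(cH)^n$ vertices. Let $s_j(x)=b_j-a_j\cdot x$ be its slack functions.

Call a nonempty index set $I$ *active* if the $s_j$, $j\in I$, vanish at a common vertex, and put $a_I=\sum_{j\in I}a_j$. The summands are linearly independent, and at most three come from each of the orthogonal factors. Hence

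$$0\ne a_I\in\mathbb Z^n,\qquad|a_I|\le3H\sqrt n .$$

We truncate all faces of $Q$, as in the usual construction of the permutohedron. For small rational $\epsilon>0$, let

$$Q_\epsilon=\Big\{x\ \Big|\ \sum_{j\in I}s_j(x)\ge\epsilon\,\frac{|I|(|I|+1)}2\ \text{ for every active }I\Big\}\subset Q .$$

Take a vertex of $Q$ and an ordering $j_1,\dots,j_n$ of the indices whose slacks vanish there. Define a point $x$ by $s_{j_i}(x)=i\epsilon$ for $1\le i\le n$. As $\epsilon\to0$, this point tends to the vertex, so its other slacks stay above a positive constant. Therefore $x\in Q_\epsilon$ for small $\epsilon$. The $n$ independent inequalities with $I=\{j_1,\dots,j_i\}$ are tight at $x$, so $x$ is a vertex of $Q_\epsilon$. For small $\epsilon$, different choices give different vertices.

Dilate $Q_\epsilon$ by a positive integer so that all its vertices and right sides become integral. Write the result as $P=\{x\mid a_I\cdot x\le\beta_I\text{ for all active }I\}$, and set

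$$\psi(x)=1+\min_I(\beta_I-a_I\cdot x).$$

Then $S=P\cap\mathbb Z^n$ and $\operatorname{conv}S=P$. Moreover,

$$\ell\le3H\sqrt n,\qquad N\ge n!\,(cH)^n\ge(cnH/e)^n .$$

Let $z\in S$, and choose $I$ attaining the minimum in $\psi(z)$. Some signed coordinate vector $v$ has $a_I\cdot v\ge1$. Since $\psi(z)$ is an integer, $z+\psi(z)v$ belongs to $X_0$. Thus $d^*(\psi)\le1$, and

$$\ell\,d^*(\psi)\le3H\sqrt n\le\frac{3e}{c}\,\frac{N^{1/n}}{\sqrt n}.$$

Letting $H\to\infty$ makes $N$ arbitrarily large. □

## 5. Examples

**1) Property (C) is strictly weaker than the hypothesis of [20, Corollary 3.2].** Let

$$\psi(x)=x_1+x_2-\sqrt{(x_1-x_2)^2+4}.$$

Then $\{\psi\ge0\}=\{x_1>0,\ x_1x_2\ge1\}$. Its extreme points form an unbounded set, so it is not the sum of a compact set and a cone. Nevertheless $\psi$ has (RC), with $V(\psi)=\mathbb R^2_+$. Since $\psi(j,k)$ increases strictly to $2j$ as $k\to\infty$, the values in Corollary 3.1(b) need not form a discrete set.

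**2) That hypothesis does not survive one linear equation.** The function $x_3-\sqrt{x_1^2+x_2^2}$ satisfies it with $U=\{0\}$. On the plane $x_3=x_1+1$ it becomes

$$\psi(x_1,x_2)=x_1+1-\sqrt{x_1^2+x_2^2},\qquad\{\psi\le0\}=\{x_2^2\ge2x_1+1\}.$$

At the points $(2k^2,2k-1)$, the value of $\psi$ tends to $0$, while the distance to $\{\psi\le0\}$ tends to $1$. So $(H_5)$ fails on $\mathbb R^2$.

On $\mathbb Z^2$, a gap occurs for the polynomial objective $f_0=1+(2x_1-x_2^2)^2$. Feasible points have $f_0\ge2$, with equality at $(0,1)$. At $(2k^2,2k)$ we have $f_0=1$ and $\psi\to0$. Hence $M_P=2$ and $M_D=1$.

**3) No growth of the gradient can be allowed in Theorem 3.3.** Let $\mu:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Let $\varphi$ be the even piecewise affine function with $\varphi(0)=0$ and slope $\lfloor\mu(k)\rfloor$ on $[k,k+1]$, for $k=0,1,\dots$. The function

$$\psi(x)=x_2-\varphi(x_1)$$

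is concave, and its supergradients at $x$ have norm at most $1+\mu(|x|)$. It is integer-valued on $\mathbb Z^2$, so every admissible objective has an exact parameter. However, $V(\psi)$ is the nonnegative $x_2$-axis, and $x_1$ is unbounded on $\{\psi>0\}$. So even (C) fails, however slowly $\mu$ grows.
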